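# Greedy Kernel Approximation in Small Batches Is Near-Optimal for Every Target

Claude

*Autonomous unpublished manuscript*

## Abstract

*Can greedily chosen kernel nodes compete with the best $m$ nodes for the target at hand?* The question arises in sparse kernel approximation, Bayesian quadrature and Gaussian process prediction. Existing guarantees are either worst-case over a class of targets or degrade with the condition number of the kernel matrix. We answer the question for Sobolev kernels, including all Matérn kernels. If nodes are selected in batches of a fixed size, depending only on dimension and smoothness, then $O(m\log(1/\varepsilon))$ greedy nodes match the squared error of the best $m$ nodes up to $\varepsilon$, for every target of unit norm. With one node per step, convergence can be arbitrarily slow even when the optimal error decays exponentially. For the Matérn-1/2 and Matérn-3/2 kernels, the smallest batch sizes that work are exactly two and three, in every dimension.

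## 1 Introduction

Many kernel methods approximate a function $u$ in a reproducing kernel Hilbert space by a combination of a few kernel translates. If $u$ is a trained predictor, this compresses the model. If $u$ is the mean embedding of a measure, it yields a quadrature rule. If $u$ represents evaluation at a test point, it selects the observations on which a Gaussian process (GP) prediction is based.

Finding the best subset of a general dictionary is hard, even approximately (Natarajan, 1995; Foster et al., 2015). In practice, one repeatedly adds the node that reduces the error most. This rule is known as $f/P$-greedy interpolation (Müller, 2009), sequential Bayesian quadrature (Huszár & Duvenaud, 2012) and greedy conditional selection (Gramacy & Apley, 2015; Huan et al., 2023).

**Guarantees for individual targets.** The rule is used because it adapts to $u$, but a worst-case rate over a class does not show how well it adapts. We therefore ask:

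> *Does a greedy rule come close to the best $m$ nodes for every target?*

The usual tools for such comparisons are incoherence, restricted isometry and sparse eigenvalues. They give no uniform bound here, because translates at nearby nodes are almost parallel. We show that this obstacle is real for the classical rule, and that a constant batch size removes it.

**Contributions**

- We prove that any $m$ nodes reduce the squared error by at most $Cm$ times the reduction from the best batch of constant size (Theorem 3.1). The constant is independent of the target and of the nodes already chosen. Batch greedy selection therefore attains every polynomial rate that optimal nodes attain (Corollary 3.2).
- We show that smaller batches admit no such guarantee (Theorem 3.3). This determines the minimal batch size for non-integer smoothness $\nu<2$ in all dimensions, and for every non-integer $\nu$ on the line.
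- We extend the guarantee to noisy evaluations, uniformly in the noise level (Theorem 3.4). We apply the noiseless guarantee to quadrature and to Vecchia approximation (Section 4).

## 2 Preliminaries

Fix $d\ge1$ and $\nu>0$, and put $s=\nu+d/2$. Let $H$ be the Sobolev space $H^s(\mathbb R^d)$ with any equivalent Hilbert norm $\|\cdot\|$. Let $K$ be its reproducing kernel, and write $K_x=K(\cdot,x)$. The Matérn kernel of smoothness $\nu$ is the main example.

Nodes are taken from a finite or infinite *candidate set* $\Omega\subset\mathbb R^d$, normalized to have diameter at most $1$. Let $\operatorname{sep}(\Omega)$ be the infimum of the distances between its distinct points. Balls $B(x,r)$ are closed.

For finite $S\subseteq\Omega$, let $P_S$ be the orthogonal projection onto $\operatorname{span}\{K_x:x\in S\}$. Given a *target* $u\in H$, define
$$V(S)=\|u-P_Su\|^2,\qquad \mathrm{OPT}_m=\inf_{X\subseteq\Omega,\ |X|\le m}V(X).$$
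For $f\sim\mathcal{GP}(0,K)$, the quantity $V(S)$ is the posterior variance of the linear functional represented by $u$, given $f|_S$. The *gain* of a set $T$ and the best gain of $q$ nodes are
$$\Delta(T\mid S)=V(S)-V(S\cup T),\qquad \Gamma_q(S)=\sup_{T\subseteq\Omega,\ |T|\le q}\Delta(T\mid S).$$

**Regularity of the candidate set.** Let $k=\lfloor\nu\rfloor$. Write $\mathcal P_k$ for the polynomials of degree at most $k$, and $R=\binom{k+d}{d}$ for their dimension.

**Assumption 2.1 (Stencils).** There is $\Lambda\ge1$ with the following property. For all $x\in\Omega$ and $r\in(0,1]$ with $r\ge\operatorname{sep}(\Omega)$, some set $T(x,r)\subseteq\Omega\cap B(x,\Lambda r)$ of $R$ points satisfies
$$\sup_{B(x,r)}|p|\le\Lambda\max_{T(x,r)}|p|\qquad\text{for all }p\in\mathcal P_k.$$

For $\nu<1$, *every* candidate set satisfies the assumption, with $T(x,r)=\{x\}$.

Call $\Omega$ *thick* if there is $c>0$ such that $\Omega\cap B(x,r)$ contains a ball of radius $cr$ for all $x\in\Omega$ and $r\le1$. Bounded Lipschitz domains are thick. Thick sets satisfy the assumption for every $\nu$, since the inner ball contains a scaled copy of a fixed unisolvent set. Perturbing these copies shows that sufficiently fine quasi-uniform subsets of a thick set satisfy it too.

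Unless stated otherwise, the constants in $\lesssim$ and $O(\cdot)$ depend only on $d$, $K$, $\Lambda$ and, where thickness is assumed, $c$.

## 3 Main Results on Batch Greedy Selection

Fix a batch size $q$, a tolerance $\tau\in(0,1]$ and a finite initial set $S_0$. In round $n$, choose $T_n\subseteq\Omega$ with $|T_n|\le q$ and
$$\Delta(T_n\mid S_{n-1})\ge\tau\,\Gamma_q(S_{n-1}),\qquad S_n=S_{n-1}\cup T_n.\tag{$q$-Greedy}$$
The tolerance is needed because the supremum need not be attained on an infinite candidate set. The classical rule has $q=1$.

### 3.1 Constant batches suffice

**Theorem 3.1 (Near-optimality for every target).** *Suppose that one of the following holds:*

- *(a) Assumption 2.1 holds and $q\ge2R+1$;*
- *(b) $\nu<1$, $\Omega$ is arbitrary, and $q\ge2$;*
- *(c) $\nu\notin\mathbb N$, $\Omega$ is thick, and either $q\ge\max\{k+2,R\}$, or $k=1$ and $q\ge3$.*

*Then there is a constant $C\ge1$ such that, for all $u\in H$ and all finite $S,X\subseteq\Omega$,*
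$$\Delta(X\mid S)\le C\,|X|\,\Gamma_q(S).\tag{1}$$
*Consequently, every run of $q$-Greedy satisfies, for all $m,n\ge1$,*
$$V(S_n)\le\underbrace{\mathrm{OPT}_m}_{\text{best }m\text{ nodes}}+\underbrace{e^{-\tau n/(Cm)}\,V(S_0)}_{\text{cost of greedy selection}}.\tag{2}$$

Inequality (1) limits how much nodes can gain by acting together. A large set may be far more useful than its individual members, but it cannot be much more useful per node than the best small batch. The proof, in Appendix A, glues the interpolants of $O(|X|)$ small batches into one interpolant for $X$.

**Corollary 3.2 (Transfer of rates).** *In the setting of Theorem 3.1, suppose that $\|u\|^2\le A$ and $\mathrm{OPT}_m\le Am^{-\alpha}$ for all $m\ge1$, where $\alpha>0$. Then $V(S_n)\le C'An^{-\alpha}$, with $C'$ depending only on $C,\tau,\alpha$.*

The algorithm does not need to know $\alpha$, and $\alpha$ may be arbitrarily large.

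### 3.2 Smaller batches fail

**Theorem 3.3 (Arbitrarily slow convergence).** *Let $K$ be a Matérn kernel, let $\Omega$ have nonempty interior, and let $1\le q<\nu+1$. Fix any tolerances $\tau_n\in(0,1)$ and any positive sequence $\gamma_n\to0$. There are a target $u$ and a run of $q$-Greedy from $S_0=\emptyset$, with tolerance $\tau_n$ in round $n$, such that*
$$\sup_m\,4^m\,\mathrm{OPT}_m<\infty\qquad\text{and}\qquad V(S_n)\ge\gamma_n\quad\text{for all }n\ge1.$$

The tolerances may tend to $1$ arbitrarily fast, and $q=1$ is covered for every $\nu$. The proof is in Appendix B.

Now let $\Omega$ be thick and $\nu$ non-integer, with $\nu<2$ or $d=1$. Together, the two theorems show that for the Matérn kernel,
$$\text{a guarantee of the form (2) holds}\iff q\ge\lfloor\nu\rfloor+2.$$

### 3.3 Noisy setting

Suppose that evaluations carry independent Gaussian noise of variance $\sigma^2$. Node sets become multisets, and the posterior variance is
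$$V(S)=\min_{c}\Big\{\Big\|u-\sum_{x\in S}c_xK_x\Big\|^2+\sigma^2\sum_{x\in S}c_x^2\Big\}.$$

**Theorem 3.4 (Uniformity in the noise).** *In cases (a) and (b) of Theorem 3.1, inequalities (1) and (2) hold for this $V$, with $C$ independent of $\sigma>0$.*

The proof is in Appendix C.

## 4 Applications to Quadrature and GP Approximation

In this section, evaluations are exact, $q$ is as in Theorem 3.1, and constants may also depend on $\tau$ and $q$.

**Quadrature adapts to the measure.** Let $u=\int K_x\,d\mu(x)$. Then $V(S)^{1/2}$ is the worst-case integration error, over the unit ball of $H$, of the optimally weighted rule on $S$. Thus (2) compares greedy quadrature with the best $m$-point rule for the given $\mu$. The following is one consequence.

**Corollary 4.1.** *Let $\Omega$ be a cube and $\mu$ a signed measure on it with total variation at most $1$. Suppose that, at each side length $r$, the support of $\mu$ meets at most $Ar^{-d'}$ dyadic subcubes, where $0<d'\le d$. Then*
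$$V(S_n)^{1/2}\lesssim_{A,d'}n^{-1/2-\nu/d'}.$$

The algorithm is given neither the support nor its dimension. The measure need not be positive or doubling.

**Conditioning sets at arbitrary locations.** Consider points $x_1,\dots,x_N$ of diameter at most $1$, with pairwise distances at least $\delta$. The Vecchia approximation conditions each $f(x_i)$ on a subset of its predecessors. Choosing the best subsets is regarded as a difficult optimization problem (Datta et al., 2016). For the given ordering, let $\mathrm{KL}^\star_m$ be the smallest divergence $\mathrm{KL}(\text{exact}\,\|\,\text{Vecchia})$ achievable with subsets of size at most $m$.

**Corollary 4.2.** *Let $\nu<1$ and $\varepsilon\in(0,1)$. For any locations and any ordering, $2$-Greedy finds conditioning sets of size $O\big(m\log\frac{2N}{\varepsilon\delta}\big)$ with divergence at most $\mathrm{KL}^\star_m+\varepsilon$. For $\nu\ge1$, the same holds with $q=2R+1$, provided that the predecessor sets with more than $m$ points satisfy Assumption 2.1 with a common $\Lambda$.*

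Both corollaries are proved in Appendix D.

**Finding a batch.** For $N$ candidates, exhaustive search examines $O(N^q)$ batches. In cases (a) and (b), however, the proof uses only batches of the forms
$$T(x,r)\cup\{z\}\qquad\text{and}\qquad\{x\}\cup T(x,r)\cup T(x,r'),$$
with dyadic $r,r'$. Searching this family gives the same guarantee. It has $O(N^2\ell+N\ell^2)$ members, where $\ell=\log(2/\operatorname{sep}(\Omega))$.

## 5 Related Work

**Greedy kernel methods.** Santin et al. (2022) prove the rate $n^{-1/2}$ for greedy approximation of a class of linear functionals. Wenzel et al. (2023) bound the uniform error of target-dependent greedy interpolation. Li & Siegel (2024) bound the error of orthogonal greedy approximation on the convex hull of a dictionary by its entropy numbers.

The closest recent work is *Greedy kernel quadrature* (2026). It shows that sequential Bayesian quadrature attains the rate $n^{-s/d}$ for doubling measures whose support satisfies a cone condition. These results give rates for classes of targets. Theorem 3.1 instead compares with the optimum for each $u\in H$, and Theorem 3.3 shows that the one-node rule cannot meet this standard.

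**Comparison with the best subset.** Inequalities like (2) are classical for submodular objectives (Nemhauser et al., 1978). Das & Kempe (2018) extend them through the submodularity ratio, which they bound by sparse eigenvalues. Our step from (1) to (2) is their argument. Orthogonal matching pursuit has related guarantees under restricted isometry (Zhang, 2011), and Liu & Temlyakov (2012) study several selections per step for incoherent dictionaries. These conditioning assumptions deteriorate for kernel dictionaries as the candidates become dense.

For noisy linear models, the bounds of Chamon & Ribeiro (2017) and Mussmann (2026) apply to general features but degrade as the noise vanishes. Theorem 3.4 removes this dependence for Sobolev kernels by using batches.

**Vecchia approximation.** Schäfer et al. (2021) analyze distance-based conditioning for Green's functions of integer-order elliptic operators, with Dirichlet boundary conditions and homogeneous locations. Huan et al. (2023) propose greedy conditioning sets. Corollary 4.2 gives an approximation guarantee for a batch version of their rule.

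**Extension theory.** Our gluing argument adapts the partition-of-unity method of Whitney (1934). Controlling interpolation through subsets of bounded size is the theme of the finiteness principles of Brudnyi & Shvartsman (1994) and Fefferman (2005). Fefferman (2009) shows that linearly many such subsets suffice for $C^m$ norms. Our count of relevant scales is the one behind compressed net-trees (Har-Peled & Mendel, 2006). Here the norm is Hilbertian and possibly fractional, and the interpolant must also vanish on an arbitrary set $S$ whose size may not enter the bound.

## 6 Limitations

**Dimension and geometry.** The constants depend on $d$ through packing numbers, so the results are most meaningful in low dimension. For $\nu\ge1$, Assumption 2.1 excludes some candidate sets, such as smooth submanifolds. On an infinite candidate set, we assume that each batch can be optimized to a constant factor.

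**Sharpness.** We do not determine the minimal batch size for integer $\nu$, or for $\nu>2$ with $d\ge2$. We do not know whether the factor $\log(1/\varepsilon)$ can be reduced. Theorem 3.3 allows tolerances arbitrarily close to $1$, but it does not cover $\tau_n=1$.

## 7 Conclusion and Future Work

For Sobolev kernels, the poor conditioning of the dictionary can be overcome by selecting a constant number of nodes at a time. Greedy selection is then near-optimal for every target, while one node per step is insufficient. Natural next steps are to remove Assumption 2.1 for smoother kernels and to treat analytic kernels, for which partitions of unity are unavailable.

---

# Appendices

## A Proof of Theorem 3.1

### A.1 Definitions

Fix $S$. Let $e=u-P_Su$ be the residual, which vanishes on $S$, and put $G=\Gamma_q(S)^{1/2}$. Orthogonal projection gives the minimum-norm interpolant, so
$$\Delta(T\mid S)=\|P_{S\cup T}e\|^2=\min\{\|v\|^2:\ v|_S=0,\ v|_T=e|_T\}.\tag{3}$$
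In particular,
$$|\langle e,g\rangle|\le G\|g\|\quad\text{if }g\in\operatorname{span}\{K_z:z\in S\cup T\},\ T\subseteq\Omega,\ |T|\le q.\tag{4}$$

A *scale* is a number in $\{1,\frac12,\frac14,\dots\}$. It is *admissible* if it is at least $\operatorname{sep}(\Omega)/20$. After enlarging $\Lambda$, stencils exist at all admissible scales. Put $L=20+2\Lambda$, and let $\pi_{x,r}w\in\mathcal P_k$ interpolate $w$ on $T(x,r)$.

A function $v$ *fits at $(x,r)$* if $|v-e|\lesssim Gr^\nu$ on $T(x,r)$. We first extract functions that fit from small batches, and then glue them.

### A.2 What small batches control

**Lemma A.1 (Local control).** *Under the hypotheses of Theorem 3.1, the following hold for all $x\in\Omega$ and all admissible $r,r'$.*

1. *$|e-\pi_{x,r}e|\lesssim Gr^\nu$ on $\Omega\cap B(x,Lr)$.*
2. *There is $v\in H$ with $\|v\|\le G$, $v|_S=0$ and $v(x)=e(x)$ that fits at both $(x,r)$ and $(x,r')$.*

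*Proof in cases (a) and (b).* For $z\in\Omega\cap B(x,Lr)$, the functional $w\mapsto w(z)-\pi_{x,r}w(z)$ uses at most $R+1\le q$ points. Its norm is $O(r^\nu)$ by Lemma E.1(i), so (4) gives the first claim.

For the second, take $v=P_{S\cup T}e$ with $T=\{x\}\cup T(x,r)\cup T(x,r')$. This set has at most $2R+1$ points, and it is a single point in case (b).

*Proof in case (c).* Write $D_hw=w(\cdot+h)-w$. Whitney's inequality (see Dekel & Leviatan, 2004) states that a continuous function $w$ on a ball $B$ satisfies
$$\inf_{p\in\mathcal P_k}\sup_B|w-p|\lesssim\sup\{|D_h^{k+1}w(z)|:\ z,\ z+(k+1)h\in B\}.$$
Apply it to $e$ on a ball $B(y,cr)\subseteq\Omega\cap B(x,r)$. Each difference uses $k+2\le q$ points and annihilates $\mathcal P_k$, so it has norm $O(r^\nu)$ by Lemma E.1(i). By (4), some $p\in\mathcal P_k$ satisfies $|e-p|\lesssim Gr^\nu$ on $B(y,cr)$.

Given $z\in\Omega\cap B(x,Lr)$, take $k+1$ equally spaced points across that ball, on a line through $y$ and $z$. The error of Lagrange extrapolation from these points to $z$ is a functional on $k+2$ points. It has bounded coefficients and annihilates $\mathcal P_k$, so (4) gives $|e(z)-p(z)|\lesssim Gr^\nu$. The first claim follows from
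$$e-\pi_{x,r}e=(e-p)-\pi_{x,r}(e-p).$$

For the second claim, let $J_xw$ be the Taylor polynomial of degree $k$ at $x$. Since $\nu\notin\mathbb N$, Sobolev embedding gives
$$|w(z)-J_xw(z)|\lesssim|z-x|^\nu\|w\|.\tag{5}$$
Let $\lambda$ be a linear combination of derivatives of order at most $k$ at $x$. By (5), the functionals $\lambda\circ\pi_{x,\rho}$ converge to $\lambda$ in norm as $\rho\to0$, at rate $\rho^{\nu-k}$. They use $R$ points.

If $k=1$, three points suffice. Indeed, $\lambda(w)=aw(x)+b\cdot\nabla w(x)$ is the norm limit of
$$aw(x)+\frac{w(y_\rho+tb)-w(y_\rho)}{t},$$
where $y_\rho$ is the center of the inner ball at scale $\rho$ and $t=c\rho/(1+|b|)$.

Hence the bound (4) extends to the span $W$ of $\{K_y:y\in S\}$ and the representers of all such $\lambda$. Let $v$ be the projection of $e$ onto $W$. Then $\|v\|\le G$, $v|_S=0$ and $J_xv=J_xe$.

By the first claim, $\pi_{x,\rho}e-\pi_{x,\rho/2}e$ is $O(G\rho^\nu)$ on $T(x,\rho/2)$. Its derivatives of order $j\le k$ at $x$ are therefore $O(G\rho^{\nu-j})$. Summing over scales $\rho\le r$, and using $\pi_{x,\rho}e\to J_xe$, gives $|e-J_xe|\lesssim Gr^\nu$ on $T(x,r)$. Together with (5) for $v$, this shows that $v$ fits at $(x,r)$ for every $r$. ∎

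**Lemma A.2 (Compatibility).** *Let $\|v\|,\|v'\|\le G$. Suppose that $v$ fits at $(x,r)$ and $v'$ fits at $(x',r')$, where $r'\in\{r,2r\}$ and $|x-x'|\le20r$. Then $|v-v'|\lesssim Gr^\nu$ on $B(x,32r)$.*

*Proof.* Write $\pi=\pi_{x,r}$. On $\Omega\cap B(x,Lr)$,
$$|v-e|\le|v-\pi v|+|\pi(v-e)|+|\pi e-e|\lesssim Gr^\nu.\tag{6}$$
The three terms are bounded by Lemma E.1(i), the fit of $v$, and Lemma A.1, respectively. This region contains $T(x',r')$, so $|v-v'|\lesssim Gr^\nu$ on that stencil. Now apply Lemma E.1(i) to $v-v'$ with $\pi_{x',r'}$. ∎

### A.3 Gluing

**Lemma A.3 (Gluing).** *For every $X\subseteq\Omega$ of size $m\ge1$, there is $v\in H$ with $v|_S=0$, $v|_X=e|_X$ and $\|v\|^2\lesssim mG^2$.*

*Proof.* **Step 1: Only $O(m)$ locations and scales matter.** Order $X=\{x_1,\dots,x_m\}$ so that each point is farthest from its predecessors among the remaining points. Let $\ell_j$ be this distance, with $\ell_1=2$, and put $I_r=\{j:\ell_j>r\}$. The points indexed by $I_r$ are $r$-separated, and every point of $X$ is within $r$ of one of them. Also $I_1=\{1\}$.

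A *cell* is a pair $(j,r)$ with $r$ a scale and $j\in I_r$. Its *neighbors* are the cells $(i,r')$ with $r'\in\{r,2r\}$ and $|x_i-x_j|\le20r$. Each cell has $O(1)$ neighbors, including itself.

Call $(j,r)$ *active* if $r=1$ or if it has a neighbor with $i\ne j$. Call a cell *marked* if it is a neighbor of an active cell.

If $(j,r)$ has a neighbor with $i\ne j$, then $l=\max\{i,j\}$ satisfies
$$r<\ell_l\le20r,\qquad |x_j-x_l|\le20r.$$
For each $l$, there are $O(1)$ such scales $r$, and by separation $O(1)$ such indices $j$ at each scale. Thus, if $N_r$ is the number of marked cells of scale $r$,
$$\sum_rN_r\lesssim m.\tag{7}$$
All marked cells have admissible scales. Moreover, the coarsest cell $(j,r)$ of each index $j$ is active. Indeed, either $r=1$, or $j\notin I_{2r}$ and some $i\in I_{2r}$ has $|x_i-x_j|\le2r$.

**Step 2: Local functions.** For each marked cell $(j,r)$, let $r^-$ be the next smaller marked scale of $j$, or $r^-=r$ if there is none. By Lemma A.1, choose a function $v_{j,r}$ for $x_j$ that fits at the scales $r$ and $r^-$. For an unmarked cell, set $v_{j,r}=v_{j,2r}$. There are $O(m)$ distinct local functions.

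For every neighbor $(i,r')$ of $(j,r)$, we have
$$\begin{aligned}
&v_{i,r'}=v_{j,r}&&\text{if }(j,r)\text{ is unmarked},\\
&|v_{i,r'}-v_{j,r}|\lesssim Gr^\nu\ \text{ on }B(x_j,32r)&&\text{if }(j,r)\text{ is marked}.
\end{aligned}\tag{8}$$
To see this, note that an unmarked cell has only the neighbors $(j,r)$ and $(j,2r)$. If $i\ne j$, both cells are marked and each function fits at its own cell. If $(j,r)$ is marked and the neighbor is $(j,2r)$, both functions fit at $(x_j,r)$, by the choice of $r^-$. Lemma A.2 applies in the last two cases.

**Step 3: Construction.** Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0,5)$ and is supported in $B(0,6)$. For each cell, define
$$\varphi_{j,r}=\varphi\Big(\frac{\cdot-x_j}{r}\Big),\qquad
\theta_{j,r}=\varphi_{j,r}\prod_{i\in I_r,\ i<j}(1-\varphi_{i,r}),\qquad
\chi_r=\sum_{j\in I_r}\theta_{j,r}.$$
By separation, their derivatives of order $a$ are $O_a(r^{-a})$. We have $0\le\chi_r\le1$, with $\chi_r=1$ on each ball $B(x_j,5r)$, $j\in I_r$. It follows that $\chi_{2r}=1$ on $B(x_j,8r)$ for every cell $(j,r)$ with $r\le\frac12$.

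Set $v^{(1)}=v_{1,1}$ and, for $r\le\frac12$,
$$v^{(r)}=(1-\chi_r)\,v^{(2r)}+\sum_{j\in I_r}\theta_{j,r}v_{j,r}.$$
Because $\chi_{2r}=1$ on the support of $\chi_r$, the increments are
$$w_r=v^{(r)}-v^{(2r)}=\sum_{j\in I_r}\sum_{i\in I_{2r}}\theta_{j,r}\theta_{i,2r}\,(v_{j,r}-v_{i,2r}).$$
By (8), $w_r$ is $O(Gr^\nu)$ and is supported in $N_r$ balls of radius $6r$. Since $2\nu+d=2s$,
$$\|w_r\|_{L^2}\lesssim Gr^s\sqrt{N_r}.\tag{9}$$

For all sufficiently small $r$, the function $v^{(r)}$ therefore equals a fixed $v$. At every point, $v$ is a convex combination of local functions, so $v|_S=0$. For small $r$ we have $\theta_{j,r}(x_j)=1$, so $v(x_j)=e(x_j)$.

**Step 4: Local description.** For a cell $(j,r)$ with $r\le\frac12$, define
$$F_{j,r}=v_{j,r}+\sum_{\text{neighbors }(i,r')}\omega_{i,r'}\,(v_{i,r'}-v_{j,r}),$$
where $\omega_{i,r}=\theta_{i,r}$ and $\omega_{i,2r}=(1-\chi_r)\theta_{i,2r}$. These weights sum to $1$ on $B(x_j,8r)$, and $F_{j,r}=v^{(r)}$ there. They are supported in $B(x_j,32r)$, so (8) and Lemma E.1(ii) give $\|F_{j,r}\|\lesssim G$.

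Let $\mathcal F$ consist of these functions and $v_{1,1}$. For unmarked cells, $F_{j,r}=v_{j,r}$, so $|\mathcal F|\lesssim m$.

We claim that on every ball $B(z,r)$, the function $v^{(r)}$ coincides with a member of $\mathcal F$. Take the smallest scale $\rho\in[r,\frac12]$ at which $B(z,r)$ meets some $B(x_j,6\rho)$ with $j\in I_\rho$. Then $B(z,r)\subseteq B(x_j,8\rho)$, and $v^{(r)}=v^{(\rho)}=F_{j,\rho}$ on $B(z,r)$. If there is no such scale, then $v^{(r)}=v_{1,1}$ on $B(z,r)$.

**Step 5: The norm.** Let $M=\lfloor s\rfloor+1$. By Plancherel's theorem,
$$\|w\|^2\asymp\|w\|_{L^2}^2+\int_{|h|\le1/M}\frac{\|D_h^Mw\|_{L^2}^2}{|h|^{2s+d}}\,dh.\tag{10}$$
For $r/2<M|h|\le r$, write $v=v^{(r)}+\sum_{\rho<r}w_\rho$. The value $D_h^Mv^{(r)}(z)$ depends only on $v^{(r)}$ in $B(z,r)$. Step 4 and (9) thus give
$$\|D_h^Mv\|_{L^2}^2\lesssim\sum_{F\in\mathcal F}\|D_h^MF\|_{L^2}^2+G^2\Big(\sum_{\rho<r}\rho^s\sqrt{N_\rho}\Big)^2.$$
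Also $\|v\|_{L^2}\lesssim G\sqrt m$, by (7) and (9). Hence
$$\begin{aligned}
\|v\|^2&\overset{(i)}{\lesssim}mG^2+\sum_{F\in\mathcal F}\|F\|^2+G^2\sum_r\Big(\sum_{\rho<r}(\rho/r)^s\sqrt{N_\rho}\Big)^2\\
&\overset{(ii)}{\lesssim}mG^2+G^2\sum_\rho N_\rho\ \overset{(iii)}{\lesssim}\ mG^2.
\end{aligned}$$
Here $(i)$ uses (10), $(ii)$ uses Step 4 and Young's inequality for sequences, and $(iii)$ is (7). ∎

### A.4 Completing the proof

*Proof of Theorem 3.1.* Lemma A.3 and (3) give (1). For any $X$ with $|X|\le m$,
$$V(S_n)-V(X)\le\Delta(X\mid S_n)\le\frac{Cm}{\tau}\big(V(S_n)-V(S_{n+1})\big).$$
Taking the infimum of $V(X)$ and rearranging yields
$$V(S_{n+1})-\mathrm{OPT}_m\le\Big(1-\frac{\tau}{Cm}\Big)\big(V(S_n)-\mathrm{OPT}_m\big).$$
Iteration gives (2). ∎

*Proof of Corollary 3.2.* Choose $b\ge1$ with $e^{-\tau b/C}\le2^{-\alpha-1}$. For $n\ge b$, apply (2) with initial set $S_n$ and $m=\lfloor n/b\rfloor$:
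$$(2n)^\alpha V(S_{2n})\le A(4b)^\alpha+\tfrac12n^\alpha V(S_n).$$
For $n\le2b$, use $V(S_n)\le A$. Induction bounds $n^\alpha V(S_n)$ along powers of two, and monotonicity covers the remaining $n$. ∎

## B Proof of Theorem 3.3

We first construct sparse targets that small batches cannot detect.

**Lemma B.1 (Hidden targets).** *In the setting of Theorem 3.3, fix an interior point $x$ of $\Omega$. There are unit vectors $w_\delta\in H$, each a combination of $k+2$ kernel translates with nodes in $\Omega$, that tend weakly to $0$ as $\delta\to0$. For every finite $S\subseteq\Omega\setminus\{x\}$, they satisfy*
$$\sup_{T\subseteq\Omega,\ |T|\le q}\|P_{S\cup T}w_\delta\|\to0.$$

*Proof.* Fix a unit vector $b$. Let $g_\delta$ represent the functional $w\mapsto D_{\delta b}^{k+1}w(x)$, and put $w_\delta=g_\delta/\|g_\delta\|$. Testing against a bump of radius $\delta/2$ at $x$ gives $\|g_\delta\|\gtrsim\delta^\nu$.

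For smooth compactly supported $w$, we have $\langle w_\delta,w\rangle=O_w(\delta^{k+1-\nu})$. Thus $w_\delta\to0$ weakly. Since $q-1<\nu$, compact Sobolev embedding gives $w_\delta\to0$ in $C^{q-1}(B)$, for a fixed ball $B\supseteq\Omega$.

Any $w\in C^{q-1}(B)$ can be interpolated at up to $q$ points of $B$ by a polynomial of degree below $q$ whose coefficients are $O(\|w\|_{C^{q-1}(B)})$, uniformly in the points. Indeed, if $z_1$ is the first point, write
$$w(z)=w(z_1)+(z-z_1)\cdot\int_0^1\nabla w\big(z_1+t(z-z_1)\big)\,dt,$$
and interpolate each component of the integral at the remaining points by induction. Let $p_{\delta,T}$ be this polynomial for $w_\delta$ and $T$.

Choose a smooth compactly supported $\zeta$ that equals $1$ near $x$ and vanishes on $S$. The function $\zeta p_{\delta,T}+(1-\zeta)w_\delta$ agrees with $w_\delta$ on $S\cup T$, so
$$\|P_{S\cup T}w_\delta\|\le\|\zeta p_{\delta,T}\|+\|(1-\zeta)w_\delta\|.$$
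The first term tends to $0$ uniformly in $T$. The Matérn kernel is smooth off the diagonal, with exponentially decaying derivatives. Hence $y\mapsto(1-\zeta)K_y$ is a smooth $H$-valued map near $x$, and the second term is $O_\zeta(\delta^{k+1-\nu})$. ∎

*Proof of Theorem 3.3.* Put $a_j=2^{-(k+3)j}$. Choose $0=n_0<n_1<\cdots$ such that $\gamma_n\le a_{j+1}^2/2$ whenever $j\ge1$ and $n>n_j$.

Start with $u_0=\sum_{j\ge1}a_jK_{y_j}$, where the $y_j\in\Omega$ are distinct. Finite measures are determined by their action on $H$, so $u_0$ is not a finite combination of kernel translates. The same holds after adding finitely many translates with nodes in $\Omega$. For such a target, every residual is a nonzero element of the closed span of $\{K_x:x\in\Omega\}$. It is therefore nonzero somewhere on $\Omega$, and $\Gamma_q(S)>0$ for every finite $S$.

We construct targets $u_j$ and batches $T_1,\dots,T_{n_j}$ such that, for the target $u_j$,
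$$\Delta(T_n\mid S_{n-1})>\tau_n\Gamma_q(S_{n-1})\quad(n\le n_j),\qquad V(S_{n_i})>a_i^2/2\quad(1\le i\le j).\tag{11}$$
Given stage $j-1$, extend the run for $u_{j-1}$ to round $n_j$ while keeping the first inequality strict. This is possible because $\tau_n<1$ and $\Gamma_q>0$.

Apply Lemma B.1 at an interior point outside $S_{n_j}$, and set $u_j=u_{j-1}+a_jw_\delta$. Since
$$\Delta(T\mid S)^{1/2}=\|(P_{S\cup T}-P_S)u\|,$$
the gains in the first $n_j$ rounds converge to their old values as $\delta\to0$, uniformly in $T$. By weak convergence, each $V(S_n)$ with $n\le n_j$ tends to its old value plus $a_j^2$. Thus (11) holds for sufficiently small $\delta$.

The targets $u_j$ converge in norm to some $u$. By continuity, the inequalities (11) hold for $u$ in non-strict form, so the batches form a valid run. For $j\ge2$ and $n_{j-1}<n\le n_j$,
$$V(S_n)\ge V(S_{n_j})\ge a_j^2/2\ge\gamma_n.$$
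Multiplying $u$ by a constant covers $n\le n_1$ and leaves the run valid.

Finally, the first $j$ terms of $u_0$ and the first $j$ perturbations use at most $(k+3)j$ nodes. The remainder has norm at most a constant times $a_j$. Hence $4^m\mathrm{OPT}_m$ is bounded. ∎

## C Proof of Theorem 3.4

Fix a multiset $S$, and again let $G^2=\Gamma_q(S)$. Let $e(x)$ be the posterior covariance of the target functional and $f(x)$. The posterior kernel $K^S$ reproduces the norm
$$\|v\|_S^2=\|v\|^2+\sigma^{-2}\sum_{y\in S}v(y)^2.$$
Gaussian conditioning gives $\Delta(T\mid S)=e_T^\top(K^S_{TT}+\sigma^2I)^{-1}e_T$. The ridge regression formula and the Cauchy–Schwarz inequality then yield, for every nonzero vector $c$,
$$\Delta(T\mid S)=\min_v\Big\{\|v\|_S^2+\sigma^{-2}\sum_{z\in T}(v(z)-e(z))^2\Big\}\ge\frac{\big(\sum_{z\in T}c_ze(z)\big)^2}{\|\sum_{z\in T}c_zK_z\|^2+\sigma^2|c|^2}.\tag{12}$$
For a multiset $X$ of size $m$, it suffices to find $v$ with $\|v\|_S^2\lesssim mG^2$ and $|v-e|\lesssim G\sigma$ on $X$.

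If $\sigma\ge1$, take $v=0$ and apply the inequality in (12) to single points. Otherwise choose a scale $r_0$ with $r_0^\nu\asymp\sigma$.

At admissible scales $r\ge r_0/20$, the inequality in (12) gives the first claim of Lemma A.1. The minimizer for $T=\{x\}\cup T(x,r)\cup T(x,r')$ satisfies $\|v\|_S\le G$ and $|v-e|\le G\sigma$ on $T$. It therefore fits at any two such scales. Use these minimizers as the local functions in Lemma A.3, applied to the distinct points of $X$.

- If $r_0<\operatorname{sep}(\Omega)$, all marked scales exceed $r_0/20$. The construction is unchanged and gives $|v-e|\le G\sigma$ on $X$.
- If $r_0\ge\operatorname{sep}(\Omega)$, discard the scales below $r_0$, additionally mark all cells of scale $r_0$, and take $v=v^{(r_0)}$. This adds at most $m$ marked cells. In Steps 4 and 5, set $v^{(r)}=v$ for $r<r_0$ and consider only cells of scale at least $r_0$. At $z\in X$, the value $v(z)$ is a convex combination of the values $v_{j,r_0}(z)$ with $|z-x_j|\le6r_0$. Thus (6) gives $|v(z)-e(z)|\lesssim G\sigma$.

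In both cases, $\|v\|^2\lesssim mG^2$. At each point, $v^2$ is at most the sum of the squares of the $O(m)$ distinct local functions. Hence $\sigma^{-2}\sum_{y\in S}v(y)^2\lesssim mG^2$ as well. This proves (1), and (2) follows as before. ∎

## D Proofs for the Applications

*Proof of Corollary 4.1.* We bound $\mathrm{OPT}_m$ using the adaptive subdivision of Birman & Solomyak (1967). Fix $t\in(0,1]$. Starting from $\Omega$, split a dyadic cube $Q$ of side $r$ whenever $|\mu|(Q)r^\nu>t$, assigning each boundary point to one child. At most $\min\{Ar^{-d'},r^\nu/t\}$ cubes of side $r$ are split. The final partition therefore has $O(t^{-d'/(d'+\nu)})$ cubes.

On each of them, integrate the polynomial interpolant of degree $\lceil s\rceil-1$ at a scaled copy of a fixed unisolvent set. By the Bramble–Hilbert lemma (Dupont & Scott, 1980) and Sobolev embedding, the interpolation error of $w$ on $Q$ is $O(r^\nu|w|_{H^s(Q)})$ in the supremum norm. Here $|\cdot|_{H^s(Q)}$ is the Sobolev–Slobodeckij seminorm, and $\sum_Q|w|_{H^s(Q)}^2\lesssim\|w\|^2$.

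By Cauchy–Schwarz, this rule has $m=O(t^{-d'/(d'+\nu)})$ nodes and error $O(t\sqrt m\,\|w\|)$. Thus $\mathrm{OPT}_m\lesssim m^{-1-2\nu/d'}$, and Corollary 3.2 applies. ∎

*Proof of Corollary 4.2.* Let $\Omega_i=\{x_1,\dots,x_{i-1}\}$, and let $V_i$ be the error for the target $K_{x_i}$. By the chain rule, conditioning sets $B_i\subseteq\Omega_i$ have divergence
$$\frac12\sum_i\log\frac{V_i(B_i)}{V_i(\Omega_i)}.$$
A bump of radius $\delta/2$ at $x_i$ shows that $V_i(\Omega_i)\gtrsim\delta^{2\nu}$, while $V_i(\emptyset)\lesssim1$.

If $|\Omega_i|\le m$, take $B_i=\Omega_i$. Otherwise, by (2), running $O\big(m\log\frac{2N}{\varepsilon\delta}\big)$ rounds brings $V_i$ within a factor $1+\varepsilon/N$ of its best value over $m$ predecessors. Summing the logarithms proves the claim. ∎

## E Auxiliary Inequalities

**Lemma E.1.** *Fix $a\ge1$. Let $w\in H$, $r\le1$ and $B=B(x,ar)$. The constants below may depend on $a$.*

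- *(i) Some $p\in\mathcal P_k$ satisfies $\sup_B|w-p|\lesssim r^\nu\|w\|$. If the stencil $T(x,r)$ exists, one may take $p=\pi_{x,r}w$.*
- *(ii) Let $\omega$ be smooth and supported in $B$, with $|\nabla^j\omega|\lesssim r^{-j}$ for $j\le M=\lfloor s\rfloor+1$. Then $\|\omega w\|\lesssim\|w\|+r^{-\nu}\sup_B|w|$.*

*Proof.* Split $w=w_0+w_1$ into frequencies at most $1/r$ and above $1/r$. By Cauchy–Schwarz,
$$\sup|w_1|\lesssim r^\nu\|w\|,\qquad \sup|\nabla^jw_0|\lesssim r^{\nu-j}\|w\|\quad\text{for each fixed integer }j>\nu.$$

For (i), take the Taylor polynomial of $w_0$ of degree $k$. For the second statement, enlarge $B$ to contain the stencil and use $w-\pi_{x,r}w=(w-p)-\pi_{x,r}(w-p)$.

For (ii), let $E$ denote the right-hand side. Replace $w_i$ by $r^{-\nu}w_i(x+r\,\cdot)$, which preserves its homogeneous $H^s$ seminorm, and replace $\omega$ by $\omega(x+r\,\cdot)$. The rescaled $w_1$ has no frequencies below $1$, so its full $H^s$ norm is $O(E)$. Multiplication by the rescaled $\omega$ is bounded on $H^s$.

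The rescaled $w_0$ and its derivatives of order $M$ are $O(E)$ on $B(0,a)$, and hence so are its intermediate derivatives. Its product with the rescaled $\omega$ therefore has $H^s$ norm $O(E)$. Scaling back bounds the homogeneous seminorm of $\omega w$. Finally, $\|\omega w\|_{L^2}\lesssim r^{d/2}\sup_B|w|\le E$. ∎

## References

- Birman, M. Sh. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*.
- Brudnyi, Yu. and Shvartsman, P. (1994). Generalizations of Whitney's extension theorem. *IMRN*.
- Chamon, L. and Ribeiro, A. (2017). Approximate supermodularity bounds for experimental design. *NeurIPS*.
- Das, A. and Kempe, D. (2018). Approximate submodularity and its applications. *JMLR*.
- Datta, A., Banerjee, S., Finley, A. and Gelfand, A. (2016). Hierarchical nearest-neighbor Gaussian process models for large geostatistical datasets. *JASA*.
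- Dekel, S. and Leviatan, D. (2004). Whitney estimates for convex domains with applications to multivariate piecewise polynomial approximation. *Found. Comput. Math.*
- Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*
- Fefferman, C. (2005). A sharp form of Whitney's extension theorem. *Ann. Math.*
- Fefferman, C. (2009). Fitting a $C^m$-smooth function to data III. *Ann. Math.*
- Gramacy, R. and Apley, D. (2015). Local Gaussian process approximation for large computer experiments. *J. Comput. Graph. Stat.*
- *Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature* (2026). arXiv:2612.30488.
- Har-Peled, S. and Mendel, M. (2006). Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*
- Huan, S., Guinness, J., Katzfuss, M., Owhadi, H. and Schäfer, F. (2023). Sparse Cholesky factorization by greedy conditional selection. arXiv:2307.11648.
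- Huszár, F. and Duvenaud, D. (2012). Optimally-weighted herding is Bayesian quadrature. *UAI*.
- Foster, D., Karloff, H. and Thaler, J. (2015). Variable selection is hard. *COLT*.
- Li, Y. and Siegel, J. (2024). Entropy-based convergence rates of greedy algorithms. *Math. Models Methods Appl. Sci.*
- Liu, E. and Temlyakov, V. (2012). The orthogonal super greedy algorithm and applications in compressed sensing. *IEEE Trans. Inf. Theory*.
- Müller, S. (2009). *Komplexität und Stabilität von kernbasierten Rekonstruktionsmethoden*. PhD thesis, Göttingen.
- Mussmann, S. (2026). The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642.
- Natarajan, B. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.*
- Nemhauser, G., Wolsey, L. and Fisher, M. (1978). An analysis of approximations for maximizing submodular set functions I. *Math. Programming*.
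- Santin, G., Karvonen, T. and Haasdonk, B. (2022). Sampling based approximation of linear functionals in reproducing kernel Hilbert spaces. *BIT*.
- Schäfer, F., Katzfuss, M. and Owhadi, H. (2021). Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM J. Sci. Comput.*
- Wenzel, T., Santin, G. and Haasdonk, B. (2023). Analysis of target data-dependent greedy kernel algorithms. *Constr. Approx.*
- Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. *Trans. AMS*.
- Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inf. Theory*.
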